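# An Elementary Proof of the Robust Expected Utility Formulas under Mean and Covariance Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Natarajan, Sim and Uichanco found two formulas for the worst-case expected value of a piecewise-linear concave utility when the returns have known mean and covariance and unrestricted support. One is a second order cone program and the other is a minimization over the probability simplex. We give a short, self-contained proof of both. It consists of completing a square, perturbing a minimizer on the simplex and writing down a worst-case distribution. No duality, minimax or separation theorem is used. The proof covers every utility with finitely many pieces whose slopes are not all equal, and it allows singular covariance matrices.

## 1 Introduction

Suppose that an investor trusts her estimates of the means and covariances of asset returns, but knows nothing else about their distribution. A cautious way to rank portfolios is by the smallest expected utility compatible with these estimates. Bounds of this kind go back to the inventory model of Scarf [13], whose payoff has two linear pieces (see Gallego and Moon [4] for a short derivation). For several classes of utilities, Popescu [12] reduces the choice of a portfolio to parametric quadratic programming.

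Natarajan, Sim and Uichanco [9] treat concave utilities with any finite number of linear pieces. Their main result, Theorem 2.1, expresses the worst-case expected utility both as a maximization in two scalar variables and as a minimization over the simplex. Their extensions to partitioned statistics and uncertain moments, and their closed form risk measures, build on it. The proof in [9] uses the projection property of Popescu [12], strong duality for moment problems (see Isii [5]) and strong duality for conic programs (see Nesterov and Nemirovski [11]).

Two other approaches are closely related. The first works with the moments of the returns on the event that a given piece is active, which leads to semidefinite programs (see Bertsimas et al. [2], Unluturk et al. [14]). In discrete choice, such moment bounds reduce to problems over the choice probabilities (see Natarajan et al. [10], Ahipasaoglu et al. [1]). The second approach works with quantile functions. Li [6] obtains mean-variance bounds for spectral risk measures, and Li et al. [7] treat distorted piecewise-linear losses by variational analysis and isotonic projection.

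The theorem proved here is that of [9]. The contribution is the proof, and the paper is organized as follows:

1. In Section 2, we state the theorem, assuming unrestricted support and at least two distinct slopes. When the portfolio has positive variance, any minimizer on the simplex gives a solution of the cone program and a worst-case distribution in closed form.

2. In Section 3, we compare the argument with earlier ones and identify the ideas that it borrows.

3. In Appendix A, we give the complete proof. It is a cycle of three inequalities and relies on no cited result.

## 2 Worst-Case Expected Utility

Let $\tilde{\boldsymbol z}$ be a random vector of $n$ returns. Fix $c\in\Re$ and $\boldsymbol y\in\Re^n$, and let $\tilde x=c+\boldsymbol y'\tilde{\boldsymbol z}$ be the payoff.

**Definition 2.1.** *A utility function is admissible if it has the form*
$$u(x)=\min_{k\in\{1,\dots,K\}}\{a_kx+b_k\},$$
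*where the slopes $a_1,\dots,a_K$ are not all equal.*

In [9], it is assumed that $K\ge2$ and that each piece is the only minimizing piece at some point. Two parallel pieces cannot both have this property, so every such utility is admissible. We do not require $u$ to be monotone, and redundant pieces are allowed.

### 2.1 Known Mean and Covariance

Let $\mathbb F_1$ be the family of all distributions on $\Re^n$ with mean $\boldsymbol\mu$ and covariance matrix $\boldsymbol Q\succeq\boldsymbol 0$. Write
$$\mu_x=c+\boldsymbol y'\boldsymbol\mu,\qquad \sigma=\sqrt{\boldsymbol y'\boldsymbol Q\boldsymbol y},\qquad d_k=a_k\mu_x+b_k .$$
Let $\Delta=\{\boldsymbol\lambda\in\Re^K:\boldsymbol\lambda\ge\boldsymbol 0,\ \sum_k\lambda_k=1\}$. The mean and standard deviation of the slopes under $\boldsymbol\lambda\in\Delta$ are
$$m(\boldsymbol\lambda)=\sum_{k=1}^K a_k\lambda_k,\qquad s(\boldsymbol\lambda)=\sqrt{\sum_{k=1}^K a_k^2\lambda_k-m(\boldsymbol\lambda)^2}.$$
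The objectives in formulas (2.4) and (2.5) of [9] are, respectively,
$$G(z,t)=\min_k\,\{d_k-a_k^2z+a_kt\}-\frac{\sigma^2+t^2}{4z},\qquad H(\boldsymbol\lambda)=\sum_{k=1}^K d_k\lambda_k-\sigma s(\boldsymbol\lambda).$$
At $z=0$, the quotient is read as $0$ if its numerator vanishes and as $+\infty$ otherwise. Thus $G(0,t)=\lim_{z\downarrow0}G(z,t)$, and the supremum of $G$ is the same over $z\ge0$ as over $z>0$.

**Theorem 2.1** (Natarajan, Sim and Uichanco [9])**.** *For every admissible utility function,*
$$\inf_{\mathbb P\in\mathbb F_1}\mathrm E_{\mathbb P}\big(u(c+\boldsymbol y'\tilde{\boldsymbol z})\big)\;=\;\sup_{z\ge0,\ t\in\Re}G(z,t)\;=\;\min_{\boldsymbol\lambda\in\Delta}H(\boldsymbol\lambda). \tag{2.1}$$

**Proof.** The proof is in Appendix A.

The first equality makes robust portfolio selection tractable. Put $c=y_0r$, where $r$ is the risk-free return, and let $Y$ be the set of feasible allocations. The investor solves
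$$\begin{aligned}
\sup_{z,t,w,q,y_0,\boldsymbol y}\quad & w-q\\
\text{s.t.}\quad & w\le a_k(y_0r+\boldsymbol y'\boldsymbol\mu)+b_k-a_k^2z+a_kt,\qquad k=1,\dots,K,\\
& z+q\ge\sqrt{\boldsymbol y'\boldsymbol Q\boldsymbol y+t^2+(z-q)^2},\\
& (y_0,\boldsymbol y)\in Y.
\end{aligned}$$
As observed in [9], this is a second order cone program whenever $Y$ is second order cone representable.

### 2.2 Optimal Solutions

Suppose that $\sigma>0$. Let $\boldsymbol\lambda$ be any minimizer of $H$, and put $m=m(\boldsymbol\lambda)$ and $s=s(\boldsymbol\lambda)$. The proof shows that $s>0$ and that $G$ is maximized at
$$z=\frac{\sigma}{2s},\qquad t=\frac{\sigma m}{s}. \tag{2.2}$$
It also constructs a worst-case distribution in $\mathbb F_1$. Under this distribution, an index $k$ is drawn with probability $\lambda_k$ and the payoff is $\mu_x+\sigma(m-a_k)/s$. The payoff is therefore low when the selected slope is high.

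As an illustration, take $u(x)=\min\{ax,0\}$ with $a>0$, and let $R=\sqrt{\mu_x^2+\sigma^2}$. Giving the first piece the weight $(1-\mu_x/R)/2$ leads to $s=a\sigma/(2R)$, and (2.2) becomes $z=R/a$, $t=R-\mu_x$. Both $G$ and $H$ then equal $a(\mu_x-R)/2$, which is the classical two-piece bound. For the three-piece bound, see Natarajan and Zhou [8].

## 3 Connection to Earlier Proofs

Let $\hat u_1$ denote the left side of (2.1). Our proof establishes the cycle
$$\hat u_1\ \ge\ \sup G\ \ge\ \min H\ \ge\ \hat u_1 .$$

The proof in [9] treats the two equalities separately. After projecting to one dimension, it dualizes the moment problem, eliminates the semi-infinite constraints and makes a nonlinear change of three variables to reach $G$. It then dualizes the cone program and eliminates four multipliers to reach $H$. The semidefinite approach introduces a moment matrix for each piece, and the resulting program must still be reduced and dualized to give both formulas.

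The shortest alternative that we know of can be assembled from the ideas in [4], [6] and [10]. One bounds the covariance of the payoff and the active slope by the Cauchy-Schwarz inequality. One then constructs a case of equality, treats vectors with $s(\boldsymbol\lambda)=0$ separately, and applies the projection property. This gives $\hat u_1=\min H$. To reach $G$, which is the formula needed for portfolio selection, one must still write $H$ as the supremum of a saddle function and apply a minimax theorem or a multiplier rule.

In our proof, the single inequality (A.2) replaces that last stage. It gives the maximizer of $G$, and it also excludes $s=0$. A distribution is then needed for only one, nondegenerate, vector $\boldsymbol\lambda$. The inequality $\hat u_1\ge\min H$ comes from the cycle, so the active piece is never identified. We use neither the convexity of $H$ nor the concavity of $G$.

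Each of the three steps has a precedent:

1. Bounding the payoff by a quadratic is the standard device of moment problems (see Scarf [13], Isii [5]).

2. Moving towards a vertex of the simplex is the step of Frank and Wolfe [3]. Its use on a variance is familiar from the minimum enclosing ball problem (see Yıldırım [15]).

3. Drawing a piece at random and evaluating only that piece is the usual way to prove tightness in [2], [10] and [14]. A worst-case payoff that is affine in the slope is the analogue of the extremal quantile function for the bound in [6]. The passage to $n$ dimensions is an instance of the projection property of Popescu [12] (see also Yu et al. [16]), which we verify directly.

## A Proofs

**Proof of Theorem 2.1:** For $z>0$, every $t$ can be written as $2zm$ with $m\in\Re$, and
$$G(z,2zm)=\min_k\,\{d_k-z(a_k-m)^2\}-\frac{\sigma^2}{4z}. \tag{A.1}$$

**Step 1: $\hat u_1\ge\sup G$.** Let $\mathbb P\in\mathbb F_1$, $z>0$ and $m\in\Re$. The variable $\tilde v=\tilde x-\mu_x$ has mean $0$ and variance $\sigma^2$. Since $\big(\tilde v+2z(a_k-m)\big)^2\ge0$,
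$$a_k\tilde x+b_k\;=\;d_k+a_k\tilde v\;\ge\;d_k-z(a_k-m)^2+m\tilde v-\frac{\tilde v^2}{4z}.$$
Minimizing over $k$ and taking expectations gives $\mathrm E_{\mathbb P}(u(\tilde x))\ge G(z,2zm)$.

If $\sigma=0$, the payoff is almost surely $\mu_x$. Then $\hat u_1=\min H=\min_kd_k=G(0,0)$, and the theorem follows. Assume from now on that $\sigma>0$.

**Step 2: $\sup G\ge\min H$.** Let $\boldsymbol\lambda$ minimize the continuous function $H$ on the compact set $\Delta$. Put $m=m(\boldsymbol\lambda)$, $s=s(\boldsymbol\lambda)$ and $d=\sum_jd_j\lambda_j$, so that $\min H=d-\sigma s$.

Fix $k$ and $\epsilon\in(0,1)$, and let $\boldsymbol\lambda^\epsilon=(1-\epsilon)\boldsymbol\lambda+\epsilon\boldsymbol e_k$, where $\boldsymbol e_k$ is the $k$th unit vector. Under $\boldsymbol\lambda^\epsilon$, the numbers $a_j-m$ have mean $\epsilon(a_k-m)$ and second moment $(1-\epsilon)s^2+\epsilon(a_k-m)^2$. Hence $H(\boldsymbol\lambda^\epsilon)\ge H(\boldsymbol\lambda)$ reads
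$$\sigma s+\epsilon(d_k-d)\;\ge\;\sigma\sqrt{(1-\epsilon)s^2+(\epsilon-\epsilon^2)(a_k-m)^2}.$$
Square both sides, cancel $\sigma^2s^2$, divide by $\sigma\epsilon$ and let $\epsilon\downarrow0$. This yields
$$2s(d_k-d)\;\ge\;\sigma\big((a_k-m)^2-s^2\big),\qquad k=1,\dots,K. \tag{A.2}$$
If $s$ were zero, (A.2) would force every slope to equal $m$. So $s>0$, and we may set $z=\sigma/(2s)$. Dividing (A.2) by $2s$ gives $d_k-z(a_k-m)^2\ge d-\sigma s/2$ for every $k$. Since $\sigma^2/(4z)=\sigma s/2$, formula (A.1) gives
$$G(z,2zm)\ge d-\sigma s=\min H .$$

**Step 3: $\min H\ge\hat u_1$.** Keep the notation of Step 2. Draw an index $\tilde k$ with distribution $\boldsymbol\lambda$ and set $\tilde\xi=(m-a_{\tilde k})/s$. Then
$$\mathrm E(\tilde\xi)=0,\qquad \mathrm E(\tilde\xi^2)=1,\qquad \mathrm E(a_{\tilde k}\tilde\xi)=-s .$$
Let $\boldsymbol h=\boldsymbol Q\boldsymbol y/\sigma$. The matrix $\boldsymbol Q-\boldsymbol h\boldsymbol h'$ is positive semidefinite, because $(\boldsymbol p'\boldsymbol Q\boldsymbol y)^2\le\sigma^2\,\boldsymbol p'\boldsymbol Q\boldsymbol p$ for all $\boldsymbol p$ by the Cauchy-Schwarz inequality. Let $\tilde{\boldsymbol g}$ be a centered normal vector with this covariance matrix, independent of $\tilde k$. The vector
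$$\tilde{\boldsymbol z}=\boldsymbol\mu+\tilde\xi\,\boldsymbol h+\tilde{\boldsymbol g}$$
has mean $\boldsymbol\mu$ and covariance matrix $\boldsymbol Q$, so its distribution lies in $\mathbb F_1$. Since $\boldsymbol y'\boldsymbol h=\sigma$, the variable $\boldsymbol y'\tilde{\boldsymbol g}$ has variance zero, and $\tilde x=\mu_x+\sigma\tilde\xi$ almost surely. As $u$ lies below each of its pieces,
$$\hat u_1\;\le\;\mathrm E\big(u(\tilde x)\big)\;\le\;\mathrm E\big(d_{\tilde k}+\sigma a_{\tilde k}\tilde\xi\big)\;=\;d-\sigma s\;=\;\min H .$$

The three steps prove (2.1). Equality therefore holds throughout, so the point (2.2) and the distribution in Step 3 are optimal. $\square$
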